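# On Proving AM-Consistency under Class Imbalance by Direct Comparison

Claude

*Autonomous unpublished manuscript*

**Abstract**

When one class is rare, a classifier is often judged by the arithmetic mean of its true positive and true negative rates (AM). Menon et al. (2013) proved AM-consistency for plug-in rules with an empirical threshold and for empirically balanced risk minimization. We give short, self-contained proofs of all three of their consistency theorems. The main simplification is for balanced risk minimization: we overwrite the clearly wrong scores of the learned function by a small constant of the correct sign, and read the decrease in risk off a linear identity. This replaces the theory of cost-sensitive surrogate regret bounds. The proofs need neither the original continuity assumption on the distribution nor the growth condition on the loss.

## 1. Introduction

Two common remedies for class imbalance use the observed fraction of positive examples. The first thresholds a class probability estimate at that fraction. The second uses it to reweight the classes in empirical risk minimization (ERM). Menon et al. (2013) showed that both are consistent for the AM measure whenever the underlying estimation problem is solved consistently. Because the threshold and weights depend on the sample, results for a fixed misclassification cost do not apply directly.

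Their analysis has two stages. A three-term decomposition first reduces the AM-regret to a cost-sensitive regret with a random cost. This requires their Assumption A, that the class-conditional distribution functions of the class probability are continuous at the class prior. The cost-sensitive regret is then bounded using results of Scott (2012). Koyejo et al. (2014) treat more general performance measures under a similar continuity assumption.

For plug-in rules, direct arguments in the style of Devroye et al. (1996) are available. Aghbalou et al. (2024) and Ahmad et al. (2025) bound the AM-regret by an estimation error, and Kotłowski & Dembczyński (2015) avoid continuity assumptions for thresholds tuned on validation data. Our treatment of plug-in rules is a version of this standard argument.

For balanced ERM, Cortes et al. (2025) analyze particular families of losses. For a general convex calibrated loss, the shortest earlier route we know adapts the method of Zhang (2004) and Bartlett et al. (2006) to unequal costs, following Scott (2012). After observing that a score of the wrong sign is no better than zero, one must:

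1. change variables to remove the class weights;
2. bound the gap to the conditional Bayes risk from below by a convex function, using a growth condition or a Fenchel–Legendre biconjugate;
3. identify the optimal risk with the expected conditional Bayes risk, which needs a measurable choice of near-minimizers;
4. apply Jensen's inequality, keeping track of the dependence on the cost.

We keep the initial observation and replace these four steps by a comparison with one explicit function. The constant in the comparison is chosen before the cost is specified, so a random cost causes no difficulty. Taking a small step away from zero is also the idea behind the derivative test for calibration (Bartlett et al., 2006; Scott, 2012), and the $\epsilon$–$\delta$ form of our bound is in the spirit of uniform calibration (Steinwart, 2007). Table 1 lists what we prove.

*Table 1.* Correspondence with Menon et al. (2013). The conclusions are the same.

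| Here | There | Hypotheses not needed here |
|---|---|---|
| Theorem 2 | Theorem 3 | Assumption A |
| Theorem 3 | Theorem 5 | Assumption A |
| Theorem 4 | Theorem 6 | Assumption A; the growth condition on the loss; optimality of the score $0$ at class probability $\frac12$ |

Section 2 fixes notation, and Section 3 relates the AM-regret to an arbitrary threshold. Sections 4 and 5 treat the two families of algorithms.

## 2. Preliminaries and Background

### 2.1. Problem Setup and Notation

Let $D$ be a distribution on $\mathcal X\times\{\pm1\}$, with $\eta(x)=\mathbf P(y=1\mid x)$ and $p=\mathbf P(y=1)\in(0,1)$. All functions are taken to be measurable. We write $z_+=\max(z,0)$, and set $\operatorname{sign}(z)=1$ for $z>0$ and $\operatorname{sign}(z)=-1$ for $z\le0$. For a classifier $h:\mathcal X\to\{\pm1\}$, define

$$\mathrm{AM}_D[h]=\tfrac12\,\mathbf P(h(x)=1\mid y=1)+\tfrac12\,\mathbf P(h(x)=-1\mid y=-1),$$

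$$\mathrm{regret}^{\mathrm{AM}}_D[h]=\sup_{h'}\mathrm{AM}_D[h']-\mathrm{AM}_D[h].$$

The training sample is $S\sim D^n$, and $\xrightarrow{P}$ denotes convergence in probability as $n\to\infty$. Throughout, $\widehat p_S\in(0,1)$ is any estimator with $\widehat p_S\xrightarrow{P}p$, such as the fraction of positives clipped to $[\frac1n,1-\frac1n]$. Expectations are over a fresh example, with $S$ held fixed.

### 2.2. Loss Functions

A loss assigns a penalty $\ell(y,s)\in[0,\infty]$ to a label $y$ and a score $s$ in a prediction space contained in $\bar{\mathbb R}=[-\infty,\infty]$. With $0\cdot\infty=0$, put

$$L_\ell(q,s)=q\,\ell(1,s)+(1-q)\,\ell(-1,s),\qquad q\in[0,1].$$

The risk of a scoring function $f$ is $\mathrm{er}^\ell_D[f]=\mathbf E[\ell(y,f(x))]$. Its regret is $\mathrm{regret}^\ell_D[f]=\mathrm{er}^\ell_D[f]-\inf_g\mathrm{er}^\ell_D[g]$, defined when the infimum is finite.

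**Cost-Sensitive Losses.** For $c\in(0,1)$, multiply the loss by $1-c$ on positive examples and by $c$ on negative examples. The resulting risk and regret are written $\mathrm{er}^{\ell,(c)}_D$ and $\mathrm{regret}^{\ell,(c)}_D$.

**Convex and Calibrated Losses.** A loss on $\bar{\mathbb R}$ is *convex* if each $\ell(y,\cdot)$ is convex on $\mathbb R$, with the values at $\pm\infty$ understood as limits. It is *classification-calibrated at $\frac12$* if, for every $q\in[0,1]\setminus\{\frac12\}$,

$$\inf_{s:\ s(q-\frac12)\le0}L_\ell(q,s)>\inf_sL_\ell(q,s).$$

**Strongly Proper Composite Losses.** These are the losses $\ell(y,s)=\gamma(y,\psi^{-1}(s))$, where $\psi$ is an invertible link from $[0,1]$ to the prediction space and, for some $\kappa>0$,

$$L_\gamma(q,\widehat q)\ge L_\gamma(q,q)+\kappa(\widehat q-q)^2\qquad\text{for all }q,\widehat q\in[0,1].\tag{1}$$

This notion is due to Agarwal (2013).

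## 3. Threshold Lemma

For a classifier $h$ and a threshold $c\in(0,1)$, define

$$R_c[h]=\mathbf E\Big[\big(h(x)(c-\eta(x))\big)_+\Big].$$

This is the familiar expression for the cost-sensitive 0-1 regret: it charges $|\eta(x)-c|$ wherever $h(x)\ne\operatorname{sign}(\eta(x)-c)$.

**Lemma 1 (Threshold Lemma).** *For every $h$ and $c$,*

$$2p(1-p)\,\mathrm{regret}^{\mathrm{AM}}_D[h]\le R_c[h]+|c-p|.$$

*Hence $R_{\widehat p_S}[h_S]\xrightarrow{P}0$ implies $\mathrm{regret}^{\mathrm{AM}}_D[h_S]\xrightarrow{P}0$.*

*Proof.* Conditioning on $x$ gives

$$\mathrm{AM}_D[h]=\frac12+\frac12\,\mathbf E\Big[\Big(\frac{\eta}{p}-\frac{1-\eta}{1-p}\Big)\mathbf 1(h=1)\Big]=\frac12+\frac{\mathbf E[(\eta-p)\mathbf 1(h=1)]}{2p(1-p)}.$$

This is maximized by $\operatorname{sign}(\eta-p)$, so

$$2p(1-p)\,\mathrm{regret}^{\mathrm{AM}}_D[h]=\mathbf E\big[(\eta-p)_+-(\eta-p)\mathbf 1(h=1)\big]=R_p[h].$$

The integrands defining $R_p[h]$ and $R_c[h]$ differ by at most $|c-p|$. □

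The second assertion is the decomposition lemma of Menon et al. (2013), without Assumption A.

## 4. Consistency of Plug-in Rules

**Theorem 2.** *Let $\widehat\eta_S:\mathcal X\to[0,1]$ satisfy $\mathbf E[|\widehat\eta_S-\eta|^r]\xrightarrow{P}0$ for some $r\ge1$. Then $h_S=\operatorname{sign}(\widehat\eta_S-\widehat p_S)$ satisfies $\mathrm{regret}^{\mathrm{AM}}_D[h_S]\xrightarrow{P}0$.*

*Proof.* Since $h_S\cdot(\widehat\eta_S-\widehat p_S)\ge0$, we have $h_S\cdot(\widehat p_S-\eta)\le h_S\cdot(\widehat\eta_S-\eta)\le|\widehat\eta_S-\eta|$. Therefore

$$R_{\widehat p_S}[h_S]\le\mathbf E|\widehat\eta_S-\eta|\le\big(\mathbf E|\widehat\eta_S-\eta|^r\big)^{1/r}\xrightarrow{P}0,$$

and Lemma 1 applies. □

Algorithm 1 of Menon et al. (2013) obtains $\widehat\eta_S$ by applying the inverse link to a function $f_S$ learned by regularized ERM in a reproducing kernel Hilbert space (RKHS). The next theorem covers this and any other way of learning $f_S$.

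**Theorem 3 (Strongly proper losses).** *Let $\ell$ be strongly proper composite with link $\psi$, and suppose $\mathrm{regret}^\ell_D[f_S]\xrightarrow{P}0$. Then $h_S=\operatorname{sign}(\psi^{-1}\circ f_S-\widehat p_S)$ satisfies $\mathrm{regret}^{\mathrm{AM}}_D[h_S]\xrightarrow{P}0$.*

*Proof.* Put $\widehat\eta_S=\psi^{-1}\circ f_S$. Taking expectations in (1) gives

$$\mathrm{er}^\ell_D[f_S]\ge\mathrm{er}^\ell_D[\psi\circ\eta]+\kappa\,\mathbf E[(\widehat\eta_S-\eta)^2].$$

Thus $\kappa\,\mathbf E[(\widehat\eta_S-\eta)^2]\le\mathrm{regret}^\ell_D[f_S]$, and Theorem 2 applies with $r=2$. □

## 5. Consistency of Empirically Balanced ERM

Algorithm 2 of Menon et al. (2013) returns $\operatorname{sign}(f_S)$, where $f_S$ minimizes

$$\frac1{2\widehat p_Sn}\sum_{i:y_i=1}\ell(1,f(x_i))+\frac1{2(1-\widehat p_S)n}\sum_{i:y_i=-1}\ell(-1,f(x_i))+\lambda_n\|f\|_K^2$$

over an RKHS with kernel $K$. Their theorem assumes that $K$ and $\lambda_n$ are chosen so that the weighted surrogate regret vanishes in probability. We make the same assumption on the regret, and use nothing else about $f_S$.

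**Theorem 4 (Convex calibrated losses).** *Let $\ell$ be convex and classification-calibrated at $\frac12$, and let $f_S:\mathcal X\to\mathbb R$ satisfy $\mathrm{regret}^{\ell,(\widehat p_S)}_D[f_S]\xrightarrow{P}0$. Then $h_S=\operatorname{sign}(f_S)$ satisfies $\mathrm{regret}^{\mathrm{AM}}_D[h_S]\xrightarrow{P}0$.*

We deduce this from a bound that holds for all costs at once.

**Lemma 5.** *For $\ell$ as in Theorem 4 and any $\epsilon>0$, there is $\delta>0$, depending only on $\ell$ and $\epsilon$, such that for all $c\in(0,1)$ and $f:\mathcal X\to\mathbb R$,*

$$R_c[\operatorname{sign}(f)]\le\epsilon+\frac1\delta\,\mathrm{regret}^{\ell,(c)}_D[f].$$

*Proof.* *Choosing the constant.* For each $q\ne\frac12$, calibration gives a real $u\ne0$ with the sign of $q-\frac12$ and $L_\ell(q,u)<L_\ell(q,0)$. The cases $q=\frac14$ and $q=\frac34$ show that each $\ell(y,\cdot)$ is finite at a point on either side of $0$, hence at $0$ by convexity. In particular, the optimal risk is finite.

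For $\sigma\in\{\pm1\}$, let $\phi$ be either of the convex functions

$$A_\sigma(s)=\ell(\sigma,s),\qquad B_\sigma(s)=(1+\epsilon)\,\ell(\sigma,s)+\ell(-\sigma,s).$$

It is a positive multiple of some $L_\ell(q,\cdot)$ with $\sigma(q-\frac12)>0$, so $\phi(u)<\phi(0)$ for some $u$ with $\sigma u>0$. By convexity,

$$\phi(s)\ge\phi(0)>\phi(\sigma t)\qquad\text{whenever }\sigma s\le0\text{ and }0<t\le|u|.\tag{2}$$

Fix one $t>0$ small enough for all four functions, and put $\delta=\min_\sigma\{A_\sigma(0)-A_\sigma(\sigma t)\}>0$.

*The comparison.* Let $h=\operatorname{sign}(f)$ and $m(x)=h(x)(c-\eta(x))$, and define

$$g(x)=\begin{cases}-t\,h(x)&\text{if }m(x)>\epsilon,\\ f(x)&\text{otherwise.}\end{cases}$$

Given $x$, the expected weighted loss of a score $s$ is

$$C_x(s)=w_1\,\ell(1,s)+w_{-1}\,\ell(-1,s),\qquad w_1=(1-c)\eta(x),\quad w_{-1}=c(1-\eta(x)).$$

Suppose $m(x)>\epsilon$ and put $\sigma=-h(x)$, so that $\sigma f(x)\le0$ and $g(x)=\sigma t$. Since $w_\sigma-w_{-\sigma}=\sigma(\eta(x)-c)=m(x)$, we have the identity

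$$C_x=w_{-\sigma}\,B_\sigma+\big(m(x)-\epsilon\,w_{-\sigma}\big)A_\sigma.\tag{3}$$

As $0\le w_{-\sigma}\le1$, the first coefficient is nonnegative and the second is at least $m(x)-\epsilon$. By (2), moving the score from $f(x)$ to $\sigma t$ lowers $B_\sigma$, and lowers $A_\sigma$ by at least $\delta$. Hence

$$C_x(f(x))\ge C_x(g(x))+\delta\,(m(x)-\epsilon)_+.$$

This also holds when $m(x)\le\epsilon$, because then $g(x)=f(x)$. Taking expectations, and using that the risk of $g$ is at least the optimal risk, we obtain

$$\mathrm{regret}^{\ell,(c)}_D[f]\ge\delta\,\mathbf E[(m-\epsilon)_+]\ge\delta\,\big(R_c[h]-\epsilon\big).\qquad\square$$

*Proof of Theorem 4.* Fix $\epsilon>0$ and take $\delta$ from Lemma 5. It does not depend on $S$, so applying the lemma with $c=\widehat p_S$ and $f=f_S$ gives

$$\mathbf P_S\big(R_{\widehat p_S}[h_S]>2\epsilon\big)\le\mathbf P_S\big(\mathrm{regret}^{\ell,(\widehat p_S)}_D[f_S]>\delta\epsilon\big)\longrightarrow0.$$

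Lemma 1 completes the proof. □

For example, with the hinge loss $(1-ys)_+$ one may take $t=\delta=1$ for every $\epsilon$. Letting $\epsilon\to0$ recovers the known bound $R_c[\operatorname{sign}(f)]\le\mathrm{regret}^{\ell,(c)}_D[f]$ (Scott, 2012). For general losses, Lemma 5 takes the place of the auxiliary power-law bound in Lemma 7 of Menon et al. (2013), whose explicit rate is not needed for consistency.

## 6. Conclusion

The AM-consistency theorems of Menon et al. (2013) follow from the definitions by pointwise comparisons, for every distribution with $p\in(0,1)$. For balanced ERM, the essential step is identity (3). Wherever the learned sign is clearly wrong, the conditional risk is a nonnegative combination of two fixed convex functions. One constant score improves both, whatever the instance and the empirical class ratio.
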